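\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=7em]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{One-Dimensional Optimal Partial Transport via Quasi-Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal partial transport (OPT) compares measures of different mass by charging
a fixed price for each unit that is not transported. Its sliced version rests on
a one-dimensional primal-dual solver due to Bai, Schmitzer, Thorpe and Kolouri,
who showed that the solver is exact and can be run in quadratic time. In this
paper, we give a shorter, self-contained proof of their theorem. The main
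observation is that the target potential is always a capped $c$-transform. Each
row of the slack matrix is therefore a maximum of one convex function and several
monotone ones, and so it is quasi-convex. This shows at once that the solver has
to watch only two entries of the matrix. The proof uses no duality theorem, and it
covers every convex cost $h(x-y)$ and lists with repeated points.
\end{abstract}

\section{Introduction}
Optimal transport (OT) asks for the cheapest way of moving one measure onto
another of the same mass. When the masses differ, or the data contain outliers,
it is natural to let some mass stay behind at a price. This leads to optimal
partial transport (OPT) \cite{caffarelli}, a special case of unbalanced OT
\cite{liero}.

On the line, balanced OT with a convex cost is solved by sorting. OPT is harder,
since one must also decide which points take part. Bai, Schmitzer, Thorpe and
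Kolouri \cite{bai} designed a primal-dual algorithm for $n$ sources and $m$
targets of unit mass, and used it to compute their sliced OPT distance. Their
main theorem \cite[Theorem 4.4]{bai} says that the algorithm is well defined,
that it returns optimal primal and dual solutions, and that it can be implemented
in time $O(n\max\{m,n\})$. The difficulty is that each dual update inspects just
two constraints between a source and a target, although it has to respect all of
them. The proof in \cite[Appendix D]{bai} follows two nested routines through six
cases, with four lemmas about the states they can reach. It then concludes with
optimality conditions derived from the duality theory of \cite{liero}.

We prove the same theorem, for the same algorithm, more directly. The
simplifications are the following.
\begin{itemize}
\item We show that the rows of the slack matrix of any capped $c$-transform are
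quasi-convex (Lemma~\ref{lem:corner}). This fact involves neither the plan nor the
history of the algorithm, and it justifies the dual update on both sides at once.
\item We write the two routines as one loop, which follows the current assignment
backwards. Its correctness needs no lemma on the contiguity of the sources and no
special case for repeated points.
\item We obtain optimality from a single identity for the duality gap. Strong
duality and the existence of a monotone integral optimal plan come out as
consequences.
\end{itemize}

\section{Related Work}
\noindent\textbf{Primal-dual methods}.
The algorithm of \cite{bai} specializes the Hungarian method \cite{kuhn}. It
extends the solver of Bonneel and Coeurjolly \cite{spot}, in which every source
must be transported, and it is also described in the survey \cite{nguyen}. The
argument in \cite{bai} is the only earlier proof of the theorem that we know. We
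take from it the induction on the number of sources, the conditions carried
through that induction, the chain of tight pairs, the comparison of two rows by
the Monge property, and the postponed dual updates.

\noindent\textbf{Monge matrices and quasi-convexity}.
The Monge property is surveyed in \cite{burkard}. Aggarwal et al.\
\cite{aggarwal} exploit unimodality of the \emph{cost} matrix for matching in
bitonic Monge arrays, whereas we use unimodality of the \emph{slack} matrix.
Quasi-convexity of differences of costs, and hence of their maxima, is the idea
behind Loeper's maximum principle in the regularity theory of OT
\cite{loeper,kim}. We use its elementary one-dimensional case and note that it
survives the cap at $\lambda$. The cap corresponds to the reservoir point of
Caffarelli and McCann \cite{caffarelli}.

\noindent\textbf{Other computational methods}.
Once an optimal plan is known to be a monotone matching, one can be found in time
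$O(nm)$ by sequence alignment \cite{needleman}; the link with alignment is noted
in \cite{spot}. Optimal matchings of all cardinalities can be computed in time
$O(n\log n)$ for the cost $|x-y|$ \cite{chapel}, and in time $O(pn\log^2n)$ for
$|x-y|^p$ with $p\in\mathbb N$ \cite{angrick}. These are results on primal
solutions, obtained by other algorithms, and they do not give the theorem
considered here.

\section{Background of Empirical Optimal Partial Transport}
Fix sources $x_1\le\dots\le x_n$ and targets $y_1\le\dots\le y_m$ in $\mathbb R$,
with $n,m\ge1$. Fix a penalty $\lambda\in[0,\infty)$ and a convex function
$h:\mathbb R\to\mathbb R$, and put $c_{ij}=h(x_i-y_j)$. We refer to points by
their indices and write $[a:b]=\{a,\dots,b\}$. For $\delta\ge0$ the increment
$h(t+\delta)-h(t)$ is nondecreasing in $t$. This gives the Monge property:
\begin{equation}\label{eq:monge}
j\mapsto c_{ij}-c_{aj}\quad\text{is nondecreasing if $i\le a$, and nonincreasing
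if $i\ge a$.}
\end{equation}
The monotonicity is strict if $i\neq a$, $h$ is strictly convex, and neither list
has repeated points.

\noindent\textbf{Primal and dual problems}.
The OPT problem is to minimize
\[
C(\gamma)=\sum_{i,j}c_{ij}\gamma_{ij}+\lambda\Big(n+m-2\sum_{i,j}\gamma_{ij}\Big)
\]
over all $\gamma\in\mathbb R_+^{n\times m}$ whose row and column sums are at most
$1$. The dual problem is to maximize
\[
D(\Phi,\Psi)=\sum_i\min\{\Phi_i,\lambda\}+\sum_j\min\{\Psi_j,\lambda\}
\]
over all $(\Phi,\Psi)\in\mathbb R^n\times\mathbb R^m$ whose \emph{slacks}
$s_{ij}=c_{ij}-\Phi_i-\Psi_j$ are nonnegative. A pair $(i,j)$ is \emph{tight} if
$s_{ij}=0$. We set $s_{i,0}=s_{i,m+1}=+\infty$.

\noindent\textbf{Plans and certificates}.
A \emph{plan} is a map $L:[1:n]\to\{-1\}\cup[1:m]$ that is strictly increasing on
$\{i:L_i\ne-1\}$. If $L_i=j\neq-1$, then $i$ and $j$ are \emph{assigned} to each
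other. We identify $L$ with the $0$--$1$ matrix of its assigned pairs.

\begin{definition}
Let $L$ be a plan that assigns no source beyond $k$. The triple $(L,\Phi,\Psi)$
is a \emph{$k$-certificate} if the following hold for the sources $i\le k$ and all
targets $j$:
\begin{itemize}
\item[\textup{(F)}] $s_{ij}\ge0$, $\Phi_i\le\lambda$ and $\Psi_j\le\lambda$;
\item[\textup{(C)}] assigned pairs are tight, and unassigned points have potential
$\lambda$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:cert}
If $(L,\Phi,\Psi)$ is an $n$-certificate, then $L$ minimizes $C$ and
$(\Phi,\Psi)$ maximizes $D$.
\end{proposition}
\begin{proof}
Capping feasible potentials at $\lambda$ keeps them feasible and does not change
$D$, so we need only consider potentials that satisfy (F). For these, and for
every feasible $\gamma$,
\[
C(\gamma)-D(\Phi,\Psi)=\sum_{i,j}\gamma_{ij}s_{ij}
+\sum_i(\lambda-\Phi_i)\Big(1-\sum_j\gamma_{ij}\Big)
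+\sum_j(\lambda-\Psi_j)\Big(1-\sum_i\gamma_{ij}\Big).
\]
Every term on the right is nonnegative, and under (C) every term vanishes.
\end{proof}

\section{A Quadratic Time Algorithm}
The algorithm inserts the sources from left to right. In round $k$ it finds the
best target $j^*$ for source $k$. It then builds a \emph{chain}, which consists of
a set $I$ of sources, with smallest element $p$ and largest element $k$, and an
interval $J=[q+1:j^*]$ of targets. Each \emph{pass} of the inner loop raises
$\Phi$ on $I$ and lowers $\Psi$ on $J$ until one of four events occurs.
\begin{description}
\item[Drop:] A source in $I$ reaches potential $\lambda$ and is discarded.
\item[Right:] The pair $(k,j^*+1)$ is tight, which supplies a free target on the
right.
\item[Left:] The pair $(p,q)$ is tight and $q$ is unassigned, which supplies a
free target on the left.
\item[Grow:] The pair $(p,q)$ is tight and $q$ is assigned. Then $q$ and its
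source join the chain.
\end{description}
The first three events leave $|I|=|J|$, and the round ends by matching $I$ to $J$
in order.

Algorithm~\ref{alg:main} gives the pseudocode. It is Algorithms 1 and 2 of
\cite{bai} written as one loop, as we check in Section~\ref{sec:versions}. We read
those algorithms with the conventions for boundaries and repeated points that are
prescribed in \cite[Appendix D]{bai}.\footnote{In their Case 3.1, the printed
instruction $L_k\gets j^*$ must be skipped when the discarded source is $k$
itself. This agrees with the description of that case in
\cite[Section 4.1]{bai}.} Arithmetic operations, comparisons and evaluations of
$h$ are taken to be exact and of unit cost.

\begin{theorem}[{cf.\ \cite[Theorem 4.4]{bai}}]\label{thm:main}
Let $h$ be convex and let the two lists be sorted, possibly with repeated points.
However its free choices are made, Algorithm~\ref{alg:main} is well defined and
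returns an optimal primal solution $L$ and an optimal dual solution
$(\Phi,\Psi)$. The same holds for Algorithm 1 of \cite{bai}. With postponed dual
updates, the worst-case running time is $O(nm)$, and in particular
$O(n\max\{m,n\})$.
\end{theorem}

\begin{algorithm}[ht]
\caption{opt-1d of \cite{bai}, written as one loop}\label{alg:main}
\DontPrintSemicolon
\KwIn{$\{x_i\}_{i=1}^n$, $\{y_j\}_{j=1}^m$, $\lambda$}
\KwOut{$L$, $\Phi$, $\Psi$}
$L_i\gets-1$ and $\Phi_i\gets-\infty$ for all $i$; $\Psi_j\gets\lambda$ for all $j$\;
\For{$k=1,\dots,n$}{
  choose $j^*\in\operatorname{argmin}_{j\in[1:m]}(c_{kj}-\Psi_j)$ such that no
  target beyond $j^*$ is assigned\label{l:j}\;
  $\Phi_k\gets\min\{c_{kj^*}-\Psi_{j^*},\lambda\}$\label{l:phi}\;
  $I\gets\{k\}$, $J\gets\emptyset$, $p\gets k$, $q\gets j^*$\;
  \While{true}{
    $\alpha\gets s_{k,j^*+1}$, $\beta\gets s_{pq}$,
    $\Delta\gets\min\{\lambda-\max_{i\in I}\Phi_i,\ \alpha,\ \beta\}$\;
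    $\Phi_i\gets\Phi_i+\Delta$ for $i\in I$;
    $\Psi_j\gets\Psi_j-\Delta$ for $j\in J$\label{l:update}\;
    \uIf{$\Phi_i=\lambda$ for some $i\in I$}{
      \textbf{[Drop]} for one such $i$, set $L_i\gets-1$ and remove $i$ from $I$;
      \textbf{break}\;}
    \uElseIf{$J\ne\emptyset$ and $\Delta=\alpha$}{
      \textbf{[Right]} add $j^*+1$ to $J$; \textbf{break}\;}
    \uElseIf{$q$ is unassigned}{
      \textbf{[Left]} add $q$ to $J$; \textbf{break}\;}
    \Else{
      \textbf{[Grow]} $p\gets L^{-1}(q)$; add $p$ to $I$ and $q$ to $J$;
      $q\gets q-1$\;}
  }
  redefine $L$ on $I$ as the increasing bijection $I\to J$\label{l:match}\;
}
\end{algorithm}

\section{Correctness and Complexity of Algorithm~\ref{alg:main}}
\subsection{Correctness}
\paragraph{The shape of the slack matrix.}
Call a sequence $f$ \emph{quasi-convex} if $f_j\le\max\{f_{j'},f_{j''}\}$ whenever
$j'\le j\le j''$. Monotone sequences are quasi-convex, and so are the values of a
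convex function at sorted points. A pointwise maximum of quasi-convex sequences
is again quasi-convex.

\begin{lemma}\label{lem:corner}
Suppose that $\Psi$ is the capped $c$-transform of
$\Phi_1,\dots,\Phi_k\in\mathbb R$, that is,
\begin{equation}\label{eq:transform}
\Psi_j=\min\Big\{\lambda,\ \min_{r\le k}(c_{rj}-\Phi_r)\Big\}
\qquad\text{for all }j\in[1:m].
\end{equation}
If $(a,b)$ is a tight pair with $a\le k$, then
\[
s_{ij}\ge s_{a,b+1}\quad\text{for } i\le a,\ j>b,
\qquad\qquad
s_{ij}\ge s_{a,b-1}\quad\text{for } a\le i\le k,\ j<b.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:transform}, the slacks in rows $1,\dots,k$ are nonnegative, and
\[
s_{aj}+\Phi_a=\max\Big\{c_{aj}-\lambda,\ \max_{r\le k}(c_{aj}-c_{rj}+\Phi_r)\Big\}.
\]
The first entry is a convex function of $y_j$, and the others are monotone in $j$
by \eqref{eq:monge}. Hence $j\mapsto s_{aj}$ is quasi-convex. Let $(i,j)$ lie in
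either range, and let $b'=b\pm1$ be the neighbor of $b$ on the side of $j$. Then
$s_{ab'}\le\max\{s_{ab},s_{aj}\}=s_{aj}$. Moreover, \eqref{eq:monge} gives
$s_{ij}-s_{aj}\ge s_{ib}-s_{ab}\ge0$.
\end{proof}

\paragraph{Induction strategy.}
The initial state is a $0$-certificate. By Proposition~\ref{prop:cert}, it is
enough to show that round $k$ turns a $(k-1)$-certificate into a $k$-certificate.

The choice in line~\ref{l:j} is possible. This is clear if nothing is assigned.
Otherwise let $(a,b)$ be the last assigned pair, and write
\begin{equation}\label{eq:start}
c_{kj}-\Psi_j=(c_{kj}-c_{aj})+s_{aj}+\Phi_a .
\end{equation}
On $[1:b]$, each term on the right is smallest at $j=b$, so some minimizer over
$[1:m]$ is at least $b$.

We claim that two statements hold at the start of every pass.
\begin{itemize}
\item[I.] Source $k$ is unassigned, and the state is a $k$-certificate except that
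$\Phi_k<\lambda$ is allowed.
\item[II.] With $t=j^*-q$, we have $J=[q+1:j^*]$ and
$I=\{p=i_0<\dots<i_t=k\}$. For $1\le l\le t$, the target $q+l$ is assigned to
$i_{l-1}$ and is also tight with $i_l$.
\end{itemize}
In the first pass, I holds by line~\ref{l:phi}, and II holds with $t=0$. Since $L$
is increasing and no target beyond $j^*$ is assigned, I and II imply that
\begin{equation}\label{eq:outside}
\text{each assigned pair $(i,j)$ either lies in $I\times J$ or satisfies $i<p$ and
$j\le q$.}
\end{equation}

\paragraph{The dual update.}
We show that line~\ref{l:update} preserves I and II. By (F) we have
$0\le\Delta<\infty$. In the first pass $\Phi_k=\lambda$ or $\beta=0$, so
$\Delta=0$ and nothing changes.

In a later pass, the pairs $(k,j^*)$ and $(p,q+1)$ are tight. Condition
\eqref{eq:transform} holds by I, because (F) gives ``$\le$'' and every target is
in a tight pair or has potential $\lambda$. Applying Lemma~\ref{lem:corner} at the
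two tight pairs gives, for all $i\in I$,
\[
s_{ij}\ge\alpha\ge\Delta\quad\text{if } j>j^*,
\qquad\qquad
s_{ij}\ge\beta\ge\Delta\quad\text{if } j\le q.
\]
These are the only slacks that decrease, and they decrease by $\Delta$. No
potential rises above $\lambda$, by the choice of $\Delta$. Thus (F) is preserved.
The slacks on $I\times J$ do not change, and by \eqref{eq:outside} neither do
those of the assigned pairs. No unassigned point other than source $k$ is
touched. So I and II still hold.

\paragraph{The four events.}
In Right, $\alpha=\Delta$ is finite, so the target $j^*+1$ exists and is now tight
with $k$. In Left and Grow we have $\beta=\Delta$. In the first pass this is
because $\Phi_k<\lambda$, and in later passes it is because the other two
candidates for the minimum have been excluded. So the target $q$ exists and is
now tight with $p$.

In Grow, the source of $q$ is smaller than $p$ by \eqref{eq:outside}. Hence I and
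II hold at the start of the next pass. Each Grow enlarges $J$, so a round has at
most $m+1$ passes.

After any other event, line~\ref{l:match} acts as follows. After Right, it sends
each $i_l$ to $q+l+1$. After Left, it sends each $i_l$ to $q+l$. After dropping
$i_r$, it sends $i_l$ to $q+l+1$ for $l<r$, and to $q+l$ for $l>r$. All of these
pairs are tight. A target added in Right or Left was unassigned, so by
\eqref{eq:outside} the new $L$ is again a plan. No target becomes unassigned. The
only source of the chain that can be left unassigned is a dropped one, and its
potential is $\lambda$. We have thus reached a $k$-certificate, and
Algorithm~\ref{alg:main} is correct.

\subsection{Algorithm versions and complexity}\label{sec:versions}
\paragraph{The two-routine version.}
In the notation of \cite{bai}, $i_{\min}=p$ and $j_{\min}=q+1$. In the first pass,
Drop, Left and Grow are their Cases 1, 2 and 3. The later passes are the
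iterations of their Algorithm 2. There Drop, Right, Left and Grow are Cases 3.1,
3.2, 3.3a and 3.3b, tested in the same order. Two instructions are phrased
differently.

First, for strictly convex $h$ and distinct points, \cite{bai} allows any
minimizer $j^*$. In that setting the first term on the right of \eqref{eq:start}
is strictly decreasing, so every minimizer is allowed in line~\ref{l:j}. For
repeated points, \cite{bai} starts the search at the last assigned target, and we
use the same rule when $h$ is not strictly convex. By \eqref{eq:start}, this rule
is equivalent to line~\ref{l:j}.

Second, where Grow moves from $p$ to $p'=L^{-1}(q)$, \cite{bai} moves to $p-1$,
with a separate repair if $p'<p-1$. Suppose that $p'<p-1$. By \eqref{eq:outside}
and the monotonicity of $L$, source $p-1$ is unassigned. Write
$x_{p-1}=(1-\theta)x_{p'}+\theta x_p$ with $\theta\in[0,1]$. Both $p'$ and $p$ are
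tight with $q$, so convexity gives
\[
\lambda=\Phi_{p-1}\le c_{p-1,q}-\Psi_q\le(1-\theta)\Phi_{p'}+\theta\,\Phi_p .
\]
Here $\Phi_{p'}\le\lambda$, and $\Phi_p<\lambda$ because Drop did not occur. Hence
$\theta=0$ and $\Phi_{p'}=\lambda$. In particular $x_{p-1}=x_{p'}$ is a repeated
point. The next pass then has $\Delta=0$, drops $p'$, and shifts the rest of the
chain to the left. This is exactly the repair in
\cite[Remarks D.3 and D.6]{bai}. Every run of Algorithm 1 of \cite{bai} is
therefore a run of Algorithm~\ref{alg:main}.

\paragraph{Worst case time complexity.}
As in \cite[Appendix D.2]{bai}, we postpone line~\ref{l:update}. Let $v$ be the
sum of the values of $\Delta$ so far in the current round, and let $d_i$ be the
value of $v$ when $i$ entered $I$. For $i\in I\setminus\{k\}$, the target $L_i$
entered $J$ at the same moment. The true potentials on the chain are thus obtained
from the stored ones by adding $v-d_i$ to $\Phi_i$ and, for $i\ne k$, subtracting
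it from $\Psi_{L_i}$. We write them back once, in the last pass, before $L$ or
the chain is altered.

In this way $\alpha$ and $\beta$ are available in constant time. So are
$\max_{i\in I}\Phi_i$ and an index attaining it: the potentials on $I$ rise
together, so one comparison per new source suffices. We store $L^{-1}$ in an
array. Each of the at most $m+1$ passes now costs $O(1)$. Line~\ref{l:j}, the
write-back and line~\ref{l:match} cost $O(m)$ each, since $I$ and $J$ are built in
order and have at most $m+1$ elements. The $n$ rounds therefore take time $O(nm)$.
This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\begin{remark}
The bounds $s_{ij}\ge\alpha$ and $s_{ij}\ge\beta$ are the content of
\cite[Lemma D.4]{bai}, where they have different proofs. The first uses the
history of the run, namely how $j^*$ was chosen and which potentials are still
untouched. The second locates the preceding assigned target and adapts
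\cite[Lemma D.1]{bai}. Lemma~\ref{lem:corner} replaces both arguments. The role of
Lemma D.1 in the choice of $j^*$ is played by the identity \eqref{eq:start}. Of
the contiguity results \cite[Lemmas D.2 and D.5]{bai}, only the convexity
inequality above remains, and it serves only to compare the two pseudocodes.
\end{remark}

\section{Conclusion and future work}
We have given a short proof that the one-dimensional OPT solver of \cite{bai}
returns optimal primal and dual solutions in quadratic time. The solver may ignore
all but two entries of the slack matrix because each row is quasi-convex, so that
it cannot decrease as one moves away from a tight pair. Lemma~\ref{lem:corner}
does not involve the masses of the points. It may therefore help in the analysis
of solvers for non-uniform weights, which we have not treated here.

\end{document}
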